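\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{A logarithmic barrier for the Ghirlanda-Guerra identities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Panchenko \cite{P07} showed that a mixed $p$-spin perturbation of strength $v$ enforces the Ghirlanda-Guerra identities for every measure on a sphere, with an error that vanishes as $v\to\infty$ uniformly in the dimension $N$. We prove that for Lipschitz test functions the worst-case error is of exact order $1/\log v$. The obstruction persists at the strengths used in spin glass theory. For every $\gamma<1/2$, all large $N$ and any random mixed $p$-spin perturbation of strength at most $N^{\gamma}$, there is a measure on the discrete cube for which one of the identities, tested against a cosine with frequency of order $\log N$, fails by an absolute constant. For monomial test functions we show that the worst-case error of Panchenko's perturbation is $v^{-1/2}$, up to a logarithm.
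\end{abstract}

\section{Introduction.}

Let $S$ be the unit sphere of $\Reals^N$ and let $\Sigma=\{\pm N^{-1/2}\}^N\subset S$ be the discrete cube. A {\it mixed $p$-spin perturbation of strength at most $v$} is a random function
\begin{equation}
g(z)=\sum_{p\geq1}\beta_p\,g_p(z),\qquad \sum_{p\geq 1}\beta_p^2\leq v^2,
\label{g}
\end{equation}
where the $g_p$ are independent centered Gaussian processes with covariances $(z^1\cdot z^2)^p$, and the sequence $\beta=(\beta_p)$ is independent of them and has an arbitrary distribution. The {\it standard} perturbation is the one of \cite{P07}, in which $\beta_p=v2^{-p}x_p$ with $x_p$ independent and uniform on $[0,1]$.

For a probability measure $\nu$ on $S$, let $\nu_g$ be the probability measure proportional to $e^{g}d\nu$. We write $\la\cdot\ra$ for the average over independent samples $z^1,z^2,\ldots$ from $\nu_g$, and $R_{l,l'}=z^l\cdot z^{l'}$. Expectations in $(g_p)$ and in $\beta$ are written $\e_g$ and $\e_\beta$. For a function $f$ on $S^n$ and a function $\psi$ on $[-1,1]$, the error in the Ghirlanda-Guerra identities \cite{GG} is
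$$
\Delta_n(f,\psi)=\e_g\la f\psi(R_{1,n+1})\ra-\frac1n\e_g\la f\ra\,\e_g\la\psi(R_{1,2})\ra-\frac1n\sum_{l=2}^n\e_g\la f\psi(R_{1,l})\ra .
$$
For the standard perturbation, put
$$
\delta(\psi,n,v)=\sup_{N,\ \nu,\ |f|\leq1}\e_\beta|\Delta_n(f,\psi)|.
$$
Theorem 2 in \cite{P07}, from which the dimension-free positivity principle is deduced, says that $\delta(\psi,n,v)\to0$ as $v\to\infty$ for every continuous $\psi$. Its proof gives the rate $v^{-1/4}$ for monomials and reaches other functions by polynomial approximation. One may hope that a better argument, or a better choice of $\beta$, would give a power of $v$ for all Lipschitz functions. Our main result rules this out.

\begin{theorem}\label{Th1}
For every $\gamma\in(0,1/2)$ there exist $K$ and $N_0$ with the following property. Let $N\geq N_0$, $\omega=K\log N$ and
\begin{equation}
\phi(t)=\cos\omega\Bigl(t-\frac38\Bigr),\qquad f=\frac{\phi(R_{1,3})-\phi(R_{2,3})}{2}.
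\label{f}
\end{equation}
For any perturbation (\ref{g}) of strength at most $N^\gamma$ there is a non-random probability measure $\nu$ on $\Sigma$ such that
$$
\e_\beta\Delta_3(f,\phi)\geq10^{-5}.
$$
There is also such a measure with $\e_\beta|\Delta_3(f,\psi_0)|\geq10^{-3}\omega^{-2}$ for the fixed function $\psi_0(t)=|t-3/8|$.
\end{theorem}

Thus the $1$-Lipschitz function $\phi/\omega$ has an error of order at least $1/\log N$. The theorem covers the range $1/4<\gamma<1/2$ in which the perturbation is normally applied to disordered models (\cite{Pbook}, Chapter 3), as well as the smaller strengths allowed by \cite{P07}.

The next two results show that this order is sharp, and describe $\delta$ for a given test function. Let $E_k(\psi,I)$ be the uniform distance on an interval $I$ from $\psi$ to the polynomials of degree at most $k$. Throughout, $J=[1/4,1/2]$ and $L$ denotes absolute constants.

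\begin{theorem}\label{Th2}
For every continuous $\psi$ and every $v\geq2$,
$$
\frac1L\,E_{\lceil2\log_2v\rceil}(\psi,J)\leq\delta(\psi,3,v)\leq2E_{\lfloor(\log v)/10\rfloor}(\psi,[-1,1])+L\|\psi\|_\infty v^{-1/4}.
$$
The upper bound holds for every $n$. The lower bound holds for any perturbation (\ref{g}) of strength at most $v$.
\end{theorem}

By the classical theorems of Jackson and Bernstein (see \cite{DL}), $E_k(\psi,[-1,1])\leq L/k$ for $1$-Lipschitz $\psi$, while $E_k(\psi_0,J)\geq1/(Lk)$. Therefore
$$
\frac{1}{L\log v}\leq\delta(\psi_0,3,v)\leq\sup_{\|\psi\|_{\rm Lip}\leq1}\delta(\psi,3,v)\leq\frac{L}{\log v}.
$$
By Bernstein's characterization of analytic functions, $\delta(\psi,3,v)$ can decay like a power of $v$ only if $\psi$ is analytic on $J$.

\begin{theorem}\label{Th3}
For $p\geq1$, $n\geq2$ and $v\geq v_0(p,n)$,
$$
c(p,n)\,v^{-1/2}\leq\delta(t^p,n,v)\leq L2^pv^{-1/2}\log v,
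$$
where $c(p,n)>0$. The upper bound holds for all $v\geq2$. Moreover, the order $\sqrt v$ of the uniform bound on $\e\la|g_p-\e_g\la g_p\ra|\ra$ in Lemma 1 of \cite{P07} cannot be improved.
\end{theorem}

The identities for general $\psi$ are the input to the positivity principle \cite{SG} and to ultrametricity \cite{Pultra}. Jagannath's quantitative form of ultrametricity \cite{J} assumes a rate of convergence for probabilities of overlap events. We do not know of earlier lower bounds on the rates that a perturbation can provide in these identities. The closest example we know is qualitative: Arguin and Chatterjee \cite{AC} showed that stability under a single cavity field does not imply ultrametricity.

In the positive direction, a method of Aronow and Lopatto \cite{AL} and of Boursier and Mourrat \cite{BM} recently gave polynomial concentration of the overlap, conditionally on an auxiliary Ruelle cascade, in symmetric Gaussian models coupled to that cascade. Engler and Ko \cite{EK} derived the Ghirlanda-Guerra identities from it. Theorem \ref{Th1} shows that no polynomial estimate for Lipschitz test functions can hold for the perturbations (\ref{g}) of strength $N^\gamma$, uniformly over the underlying measure.

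\medskip
{\it General remarks.}
(i) The function $f$ in (\ref{f}) has mean zero by symmetry. Hence $\Delta_3(f,\phi)$ is the expectation of an $L\omega$-Lipschitz function of the overlaps of four replicas. In Theorem \ref{Th1}, the law of these overlaps under $\e_\beta\e_g\nu_g^{\otimes4}$ is therefore at Wasserstein distance at least $1/(L\omega)$ from every {\it mixture} of exchangeable laws that satisfy the identities.

(ii) Expanding the cosine and using Theorem \ref{Th3}, we get $\delta(\phi,n,v)\leq Le^{2\omega}v^{-1/2}\log v$. So the standard perturbation with $v=N^\gamma$ does enforce the identities at all frequencies up to $(\gamma/5)\log N$.

(iii) Our measures are built for the purpose, and we claim nothing about the Gibbs measure of the Sherrington-Kirkpatrick model. Their overlaps are essentially nonnegative, so the results limit Theorem 2 and Lemma 1 of \cite{P07}, and not the positivity principle itself. Strengths $N^{1/2-o(1)}$ are not covered by Theorem \ref{Th1}.

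\medskip
{\it Sketch of the proof of Theorem \ref{Th1}.}
We place a Ruelle cascade in the cube and give each of its top clusters one of two types. Inside a cluster, the overlaps follow a law $\zeta_+$ or $\zeta_-$ according to the type. The identities fail if both types survive the perturbation, which happens when their free energies agree up to $O(1)$.

If $N\to\infty$ with $v$ fixed, the free energy is linear in $\zeta_\pm$ and it suffices to match about $\log v$ moments. This gives the lower bound in Theorem \ref{Th2}. Moment matching is a familiar source of lower bounds in statistics \cite{LNS}.

For $v=N^\gamma$ the free energy contains nonlinear terms of orders $v^4/N$, $v^6/N^2,\ldots$, and all the large ones have to agree, for every $\beta$ at once. We let the density of $\zeta$ oscillate at frequency $\omega$ with a phase $\theta$. Each term is then built from iterated integrals, and a shift of contour shows that it is moderately bounded in a strip $|{\rm Im}\,\theta|\leq3\log N$. Being periodic, it is almost independent of $\theta$, as in averaging over a fast phase \cite{N}. We take $\theta=0$ and $\theta=\pi$.

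To justify the expansion, we reduce to one spin by Guerra's interpolation \cite{Guerra} in its cascade form \cite{ASS,PT}. The remainder is controlled by Lata\l a's argument (\cite{MF}, Section 1.4).

\section{Proofs.}

The facts about cascades that we use are collected in Appendix A. We begin with a random measure $\nu$ on $\Sigma$ whose law does not depend on $\beta$.

Let $\zeta_+$ and $\zeta_-$ be probability measures, each with mass $1/2$ at $0$ and mass $1/2$ on $J$. Write $[\psi]=\int\psi\,d(\zeta_+-\zeta_-)$. For a large integer $r$, let
$$
m_0=0,\qquad m_j=\frac12+\frac{j-1}{2r}\quad(1\leq j\leq r+1),\qquad p_j=m_{j+1}-m_j,
$$
and let $(w_\alpha)_{\alpha\in\mathbb N^r}$ be the cascade with parameters $m_1,\ldots,m_r$. For $\sigma=\pm$ put
$$
q_0^\sigma=0,\qquad q_j^\sigma=\min\{t\in J:\zeta_\sigma([0,t])\geq m_j\}\quad(1\leq j<r),\qquad q_r^\sigma=1.
$$
Then $\sum_jp_j\delta_{q_j^\sigma}\to\zeta_\sigma$ weakly as $r\to\infty$.

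Give each vertex of depth one an independent uniform {\it type} $\sigma=\pm$, inherited by its descendants. A {\it spin} $(s_\alpha)$ is defined as follows. Attach an independent random sign to every vertex, and an independent uniform $V\in[0,1]$ to every vertex of depth one. Then $s_\alpha$ is the sign found on the path to $\alpha$ at the first depth $j$ with $q_j^\sigma\geq V$. Given the types, $\e s_\alpha s_{\alpha'}=q^\sigma_{\alpha\wedge\alpha'}$, where $\sigma$ is the type of $\alpha$. Take $N$ spins, independent given the types, and let
\begin{equation}
z_\alpha=N^{-1/2}(s_{\alpha,1},\ldots,s_{\alpha,N}),\qquad\nu=\sum_\alpha w_\alpha\delta_{z_\alpha}.
\label{nu}
\end{equation}
We sample from $\nu_g$ by sampling leaves $\alpha^l$ with weights proportional to $w_\alpha e^{g(z_\alpha)}$. Let $u_{l,l'}=\alpha^l\wedge\alpha^{l'}$ and let $\sigma_l$ be the type of $\alpha^l$. If $f=(\phi(R_{1,3})-\phi(R_{2,3}))/2$ for any function $\phi$, then $\la f\ra=0$ and
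\begin{equation}
\Delta_3(f,\psi)=\e_g\la G\ra,\qquad G=f\Bigl(\psi(R_{1,4})-\frac{\psi(R_{1,2})+\psi(R_{1,3})}3\Bigr).
\label{G}
\end{equation}
Let $\bar G$ be obtained from $G$ by replacing each $R_{l,l'}$ with $q^{\sigma_l}_{u_{l,l'}}$.

\begin{lemma}\label{L1}
Suppose that $(u_{l,l'})$ has the cascade law and that, given this array, the classes of the relation $u_{l,l'}\geq1$ have independent types, equal to $+$ with probability $\varrho$. Then, for continuous $\phi$ and $\psi$, uniformly in $\varrho$,
$$
\lim_{r\to\infty}\e\bar G=\frac{\varrho(1-\varrho)}{24}\,[\phi][\psi].
$$
\end{lemma}
{\it Proof.}
Let $I_l=I(\sigma_l=+)$ and $[\psi]_r=\sum_jp_j(\psi(q_j^+)-\psi(q_j^-))$. Write $\bar f$ and $\phi_{1,3}$ for $f$ and $\phi(R_{1,3})$ after the replacement. Condition on the tree and the types of the first three replicas and use (\ref{GGu}). Since $\e\bar f=0$,
$$
\e\bar G=\frac13\,\e\bar f\sum_jp_j\psi(q_j^{\sigma_1})=\frac{[\psi]_r}3\,\e\bar fI_1=\frac{[\psi]_r}6\,\e\bigl(\phi_{1,3}-\phi(0)\bigr)(I_1-I_2),
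$$
where the last step exchanges replicas $1$ and $2$. Only the events $\{u_{1,2}=0,\,u_{1,3}=j\}$ with $j\geq1$ contribute. They have probabilities $p_j/4$, and on them $I_1$ and $I_2$ are independent. So the last expectation is $\varrho(1-\varrho)[\phi]_r/4$.
\qed

We now choose $\zeta_\pm$ for Theorem \ref{Th1}. Let
$$
\eps=N^{2\gamma-1},\qquad d=\Bigl\lceil\frac4{1-2\gamma}\Bigr\rceil,\qquad k=\lceil3\log N\rceil,\qquad\kappa=\frac k\omega\leq\frac4K,
$$
so that $\eps^{d/2}\leq N^{-2}$. Constants $C$ depend only on $\gamma$, and not on $K$. We take $K$ large depending on $\gamma$, and then $N$ large. Define
$$
x(t)=64\Bigl(t-\frac14\Bigr)\Bigl(\frac12-t\Bigr),\qquad\chi(t)=\sum_{i=k}^{4k}\binom{4k}ix(t)^i(1-x(t))^{4k-i},
$$
$$
\mu_\theta(t)=2t+\frac{\chi(t)}\omega\sin\Bigl(\omega\Bigl(t-\frac38\Bigr)+\theta\Bigr).
$$
On $J$ we have $x\in[0,1]$, and $\chi$ is a binomial tail. Its derivative in $x$ is a unimodal density bounded by $4k$. Hence $0\leq\chi\leq1$, both $|\chi'|$ and the total variation of $\chi'$ on $J$ are at most $Lk$, and $\chi(3/8)=1$. Markov's inequality gives $\chi\geq2/3$ on $[5/16,7/16]$, where $x\geq3/4$.

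For real $\theta$ and large $K$, it follows that $\mu_\theta'\geq1/2$ on $J$, with $\mu_\theta(1/4)=1/2$ and $\mu_\theta(1/2)=1$. Let $\zeta_\theta$ have mass $1/2$ at $0$ and density $\mu'_\theta$ on $J$. The types $+$ and $-$ correspond to $\theta=0$ and $\theta=\pi$. Integration by parts gives, for $\phi$ in (\ref{f}) and large $K$,
\begin{align}
[\phi]&=2\int_J\chi(t)\sin^2\omega\Bigl(t-\frac38\Bigr)dt\geq\frac1{16},\label{phi}\\
[\psi_0]&=-\frac4{\omega^2}\Bigl(1+\int_0^{1/8}\chi'\Bigl(\frac38+t\Bigr)\cos\omega t\,dt\Bigr)\leq-\frac2{\omega^2}.\label{psi}
\end{align}
In (\ref{psi}), one more integration by parts bounds the integral by $L\kappa$.

\begin{lemma}\label{L2}
Let $\theta\in\mathbb C$ with $|{\rm Im}\,\theta|\leq k$, let $y=-{\rm Im}\,\theta/\omega$, and let $\Gamma_\theta$ be the polygonal path through $1/4$, $1/4+iy$, $1/2+iy$, $1/2$. If $K$ is large, then $|\mu_\theta|+|\mu_\theta'|\leq LN^{L/K}$ on $\Gamma_\theta$.
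\end{lemma}
{\it Proof.}
Within distance $2\kappa$ of $J$ we have $|x|+|1-x|\leq1+L\kappa$, so $|\chi|\leq e^{L\kappa k}\leq N^{L/K}$. Within distance $2\kappa$ of an endpoint of $J$ we have $|x|\leq L\kappa$, so $|\chi|\leq(L\kappa)^k\leq e^{-k}$. By Cauchy's estimate, $|\chi'|/\omega$ obeys the same bounds at distance $\kappa$. Note that $|y|\leq\kappa$. On the horizontal side of $\Gamma_\theta$ the argument of the sine is real, and we use the first bound. On the vertical sides the sine and cosine are at most $e^k$ in modulus, and we use the second.
\qed

Next we describe the one-spin model. Fix a non-random $\beta$ with finitely many nonzero terms and $\sum\beta_p^2\leq N^{2\gamma}$, and let
$$
\xi(t)=\frac1N\sum_p\beta_p^2t^p,\qquad b(t)=t\xi'(t)-\xi(t).
$$
Then $\xi(1)\leq\eps$. For complex $|t|\leq3/4$ we have $|\xi'(t)|\leq2\eps$ and $|\xi''(t)|\leq L\eps$. Let $\mathcal K$ be the set of sequences $0\leq Q_0\leq\cdots\leq Q_{r-1}\leq3/4$. For $Q\in\mathcal K$ put
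$$
a_j=\xi'(Q_j),\quad b_j=b(Q_j)\quad(j<r),\qquad a_r=3\eps,\quad b_r=3\eps-\xi(1).
$$
Both sequences are nonnegative and nondecreasing. Let
$$
c(Q)=\frac12\sum_{j=1}^rm_j(b_j-b_{j-1})=\frac12\Bigl(b_r-\sum_{j=0}^rp_jb_j\Bigr).
$$
Let $Y_\alpha=h+\sum_{j=1}^r(a_j-a_{j-1})^{1/2}y_{\alpha|j}$, where $h\sim N(0,a_0)$ and the standard Gaussian marks $y$ are all independent. Give {\it all} vertices the type $\sigma$, take one spin, and let $\la\cdot\ra$ refer to the weights proportional to $w_\alpha e^{s_\alpha Y_\alpha}$. Define
$$
F^\sigma(h)=\e\Bigl(\log\sum_\alpha w_\alpha e^{s_\alpha Y_\alpha}\Bigm|h\Bigr),\qquad M^\sigma(h)=\e\bigl(\la s^1\ra\bigm|h\bigr),
$$
$$
T^\sigma(Q)_j=p_j^{-1}\,\e\la s^1s^2I(u_{1,2}=j)\ra\qquad(0\leq j<r).
$$
The following lemma is the core of the proof.

\begin{lemma}\label{L3}
For all large $r$ there exist $Q^+,Q^-\in\mathcal K$ with $Q_0^+=Q_0^-$ such that, for $j<r$ and $\sigma=\pm$,
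\begin{equation}
|Q_j^\sigma-q_j^\sigma|\leq C\eps,\qquad|T^\sigma(Q^\sigma)_j-Q_j^\sigma|\leq CN^{-2},
\label{fix}
\end{equation}
and, with $F^\sigma$ and $M^\sigma$ computed from $Q^\sigma$,
\begin{equation}
\e|F^+(h)-F^-(h)|+\e|M^+(h)-M^-(h)|+|c(Q^+)-c(Q^-)|\leq CN^{-2}.
\label{match}
\end{equation}
\end{lemma}
{\it Proof. Step 1.}
We expand in the field. Replace $Y$ by $\tau Y$, $0\leq\tau\leq1$, and denote the average by $\la\cdot\ra_\tau$. For a function $W$ of two replicas that does not involve $Y$, the $i$th derivative of $\la W\ra_\tau$ is a fixed linear combination of terms
$$
\la W\,s^{l_1}Y^{l_1}\cdots s^{l_i}Y^{l_i}\ra_\tau.
$$
For $i\leq d+1$ they involve at most $n=d+3$ replicas. The derivatives of the logarithm of the partition function have the same form with $W=1$. By Jensen's inequality, $1/\la e^{\tau sY}\ra_0\leq\la e^{|Y|}\ra_0$. So a term with $i=d+1$ is bounded by
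$$
\Bigl\la|W|\,|Y^{l_1}\cdots Y^{l_{d+1}}|\exp\sum_{l\leq2n}|Y^l|\Bigr\ra_0.
$$
The field $Y$ has variance $3\eps$ and is independent of the weights and the spin. The expectation of this bound is therefore at most $CN^{-2}\e\la|W|\ra_0$. Note that $\e\la|W|\ra_0=1$ for $W=p_j^{-1}s^1s^2I(u_{1,2}=j)$.

Taylor's formula at $\tau=0$ and Wick's formula now give
\begin{equation}
T^\sigma(Q)_j\approx q_j^\sigma+\e(P\mid u_{1,2}=j),\quad F^\sigma(h)\approx\sum_{i=0}^dh^i\,\e P_i,\quad M^\sigma(h)\approx\sum_{i=0}^dh^i\,\e\tilde P_i.
\label{taylor}
\end{equation}
The errors are at most $CN^{-2}$, uniformly in $r$ and $j$, and for $F^\sigma,M^\sigma$ they are measured in $L^1$. The expectations refer to the unperturbed cascade. The polynomials $P,P_i,\tilde P_i$ depend only on $d$. Their variables are the spins $s^1,\ldots,s^n$ and the numbers $a_{u_{l,l'}}$ ($l<l'\leq n$), $a_0$ and $\eps$. Every monomial of $P$ contains at least one of these numbers.

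In particular, $|T^\sigma(Q)_j-q_j^\sigma|\leq C\eps$. By Lemma \ref{LA}, $T^\sigma(Q)_j$ is the second moment of the conditional mean of the spin under the tilted law, given $h$ and the marks up to depth $j$. It is thus nonnegative and nondecreasing in $j$, and $T^\sigma$ maps $\mathcal K$ into itself.

{\it Step 2.}
We let $r\to\infty$ in (\ref{taylor}). Let $(U_{l,l'})$ be the coalescent array of Appendix A. For real $\theta$, put $t_{l,l'}=\mu_\theta^{-1}(U_{l,l'})$ if $U_{l,l'}\geq1/2$, and $t_{l,l'}=0$ otherwise. Give each class of the relation $t_{l,l'}>0$ a uniform variable $V$, and give independent signs to its subclasses under the relation $t_{l,l'}\geq V$. This defines spins $s^l$.

Let $Q$ be a continuous function on $D=\{0\}\cup J$ with $|Q|\leq3/4$. Evaluate the above polynomials at these spins and at $\xi'(Q(t_{l,l'}))$, $\xi'(Q(0))$, $\eps$. Define
$$
(\Psi_\theta Q)(t)=t+\e(P\mid t_{1,2}=t),\qquad t\in D,
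$$
and call the numbers
\begin{equation}
\e P_i,\qquad\e\tilde P_i,\qquad\int b(Q)\,d\zeta_\theta
\label{coef}
\end{equation}
the {\it coefficients} of $(\theta,Q)$. The map $\Psi_\theta$ is $C\eps$-Lipschitz in the uniform norm. The explicit formula in Step 3 shows that $\Psi_\theta Q$ is continuous.

Let $\theta\in\{0,\pi\}$ correspond to $\sigma$, and couple $u$ to $U$ as in Appendix A. Unless two distinct replicas have $u_{l,l'}=r$, we have $|t_{l,l'}-q^\sigma_{u_{l,l'}}|\leq1/r$ for all $l<l'\leq n$. By (\ref{dens}), the exceptional event has probability $O(1/r)$. This remains true conditionally on $u_{1,2}=j$, uniformly in $j<r$. The two families of spins can then be coupled to agree with probability $1-O(1/r)$.

Consequently, for fixed $Q$ and large $r$, every $Q'\in\mathcal K$ with $\max_j|Q'_j-Q(q_j^\sigma)|\leq\eta$ satisfies
\begin{equation}
\max_j|T^\sigma(Q')_j-(\Psi_\theta Q)(q_j^\sigma)|\leq C\eps\eta+CN^{-2}.
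\label{disc}
\end{equation}
The same bound holds for the differences between the numbers $\e P_i$, $\e\tilde P_i$, $\sum p_jb_j$ computed from $Q'$ and the coefficients (\ref{coef}).

{\it Step 3.}
We show that the phase has almost no effect. Let $Q_\theta^{(0)}(t)=t$ and $Q_\theta^{(i+1)}=\Psi_\theta Q_\theta^{(i)}$.

Split an expectation in Step 2 according to the sequence of mergers of the $n$ replicas at positions $U>1/2$. There are at most $C$ sequences. For each of them, by (\ref{dens}), the heights $t_1<\cdots<t_\ell$ in $J$ of the mergers have density
$$
{\rm const}\cdot\prod_{i\leq\ell}\mu_\theta(t_i)^{n_i-2}\mu_\theta'(t_i),\qquad n_i\geq2,
$$
with a constant that does not depend on $\theta$. Each $t_{l,l'}$ equals $0$ or a specified height. Given the heights, the mean of a product of spins is the probability that every subclass contains an even number of its factors. This is a polynomial in the heights, since it is determined by the positions of the variables $V$ among them.

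It follows that each coefficient (\ref{coef}) is a linear combination of at most $C$ iterated integrals
\begin{equation}
\int_{1/4<t_1<\cdots<t_\ell<1/2}A_1(t_1)\cdots A_\ell(t_\ell)\,dt_1\cdots dt_\ell,\qquad0\leq\ell<n,
\label{iter}
\end{equation}
multiplied by monomials in $\xi'(Q(0))$ and $\eps$. Each $A_i(t)$ is a monomial in $t$, $\mu_\theta(t)$, $\mu'_\theta(t)$ and $\xi'(Q(t))$. All degrees and numerical factors are at most $C$. The same description applies to $(\Psi_\theta Q)(0)$, because $\p(t_{1,2}=0)=1/2$.

Conditioning on $t_{1,2}=t\in J$ fixes one height at $t$ and cancels its factor $\mu_\theta'(t)$, which is the density of $t_{1,2}$. In place of (\ref{iter}) we get a monomial at $t$, times an iterated integral from $1/4$ to $t$, times an iterated integral from $t$ to $1/2$. No denominators remain.

Iterated integrals of entire functions are entire functions of their endpoints and can be computed along any path. Since $\xi$ is a polynomial, induction shows that the restriction of $Q^{(i)}_\theta(t)$ to $t\in J$ extends to an entire function of $(t,\theta)$. The separate value $Q_\theta^{(i)}(0)$ extends to an entire function of $\theta$. Both are $2\pi$-periodic in $\theta$.

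For $|{\rm Im}\,\theta|\leq k$, compute all integrals along $\Gamma_\theta$, whose length is at most $1$. Suppose that $|Q_\theta^{(i)}|\leq3/4$ on $\{0\}\cup\Gamma_\theta$. Every monomial of $P$ contains a factor of modulus at most $2\eps$, so Lemma \ref{L2} gives
$$
|Q_\theta^{(i+1)}(t)-t|\leq CN^{C/K}\eps\leq\sqrt\eps\qquad\mbox{on }\{0\}\cup\Gamma_\theta,
$$
once $K$ and then $N$ are large enough in terms of $\gamma$. Thus the bound $3/4$ propagates to all $i$.

Let $\Phi(\theta)$ be either $Q_\theta^{(d)}(0)$ or a coefficient of $(\theta,Q_\theta^{(d)})$. We have shown that $\Phi$ is entire and $2\pi$-periodic, and that $|\Phi|\leq CN^{C/K}\leq N$ for $|{\rm Im}\,\theta|\leq k$. Its $l$th Fourier coefficient is then at most $Ne^{-k|l|}$, whence
\begin{equation}
|\Phi(0)-\Phi(\pi)|\leq LNe^{-k}\leq LN^{-2}.
\label{phase}
\end{equation}

{\it Step 4.}
For each $\sigma$, apply $T^\sigma$ to $(q_j^\sigma)_{j<r}$ a total of $d$ times. By (\ref{disc}), for large $r$ the result is within $CN^{-2}$ of $(Q^{(d)}_\theta(q_j^\sigma))_{j<r}$. By (\ref{phase}), the two entries with $j=0$ differ by at most $CN^{-2}$. Replace both by the smaller one, and call the resulting sequences $Q^\pm\in\mathcal K$. They are still within $CN^{-2}$ of $(Q^{(d)}_\theta(q_j^\sigma))_{j<r}$.

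The first bound in (\ref{fix}) follows from Step 1. The second follows from (\ref{disc}) and the contraction estimate $|Q_\theta^{(d+1)}-Q_\theta^{(d)}|\leq(C\eps)^{d+1}$ on $D$. Finally, $h$ has the same law for both types, so (\ref{match}) follows from (\ref{taylor}), the end of Step 2 and (\ref{phase}).
\qed

{\it Proof of Theorem \ref{Th1}. Step 1.}
Keep $\beta$ as above and take $Q^\pm$ from Lemma \ref{L3}. Put $Q_r^\pm=1$. Given the types and the $N$ spins, consider two independent Gaussian fields on the leaves,
$$
H^1_\alpha=g(z_\alpha)+Z_\alpha,\qquad H^0_\alpha=\sum_{i\leq N}s_{\alpha,i}Y_{\alpha,i}.
$$
Here, with $\sigma$ the type of $\alpha$,
$$
Y_{\alpha,i}=h_i+\sum_{j=1}^r(a_j^\sigma-a_{j-1}^\sigma)^{1/2}y_{\alpha|j,i},\qquad
\frac{Z_\alpha}{\sqrt N}=b_0^{1/2}y'_\emptyset+\sum_{j=1}^r(b_j^\sigma-b_{j-1}^\sigma)^{1/2}y'_{\alpha|j},
$$
where $h_i\sim N(0,a_0)$ and the standard Gaussians $y,y'$ are all independent. Recall that $a_0$ and $b_0$ do not depend on the type. From now on $\la\cdot\ra_\tau$ refers to the weights proportional to
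$$
w_\alpha\exp\bigl(\sqrt\tau H^1_\alpha+\sqrt{1-\tau}H_\alpha^0-Nc(Q^\sigma)\bigr),
$$
and $\e$ includes the randomness of (\ref{nu}).

At $\tau=1$, apply Lemma \ref{LA} given $g$. The term $Z_\alpha-Nc(Q^\sigma)$ multiplies the density $W_j$ by
$$
\exp\Bigl(m_j\sqrt{N(b_j^\sigma-b_{j-1}^\sigma)}\;y'_j-\frac{N}2m_j^2(b_j^\sigma-b_{j-1}^\sigma)\Bigr),
$$
which integrates to one in $y_j'$. Hence the tree, the types and the spins of the replicas have the same law under $\e\la\cdot\ra_1$ as when we sample from $\nu_g$ and average over $\nu$ and $g$.

At $\tau=0$, apply Lemma \ref{LA} given $(h_i)$. The tree has the cascade law. Its top clusters have independent types, equal to $+$ with a probability $\varrho$ given by
$$
\log\frac\varrho{1-\varrho}=m_1\Bigl(\sum_{i\leq N}\bigl(F^+(h_i)-F^-(h_i)\bigr)-N\bigl(c(Q^+)-c(Q^-)\bigr)\Bigr).
$$
Given also the tree and the types, the $N$ coordinates are independent and follow the tilted one-spin laws, because the recursion of Lemma \ref{LA} is additive over coordinates once the type is fixed. By (\ref{match}), $\e|\varrho-1/2|\leq C/N$. Lemma \ref{L1} then gives, for $\psi\in\{\phi,\psi_0\}$ and large $r$,
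\begin{equation}
\Bigl|\e\la\bar G\ra_0-\frac{[\phi][\psi]}{96}\Bigr|\leq\frac CN.
\label{zero}
\end{equation}

{\it Step 2.}
Let $\Lambda_{l,l'}=N(R_{l,l'}-Q^{\sigma_l}_{u_{l,l'}})^2$. We claim that
\begin{equation}
\e\la e^{\Lambda_{1,2}/8}\ra_0\leq L.
\label{init}
\end{equation}
Condition on $u_{1,2}=j$. If $j=r$ then $\Lambda_{1,2}=0$. Otherwise, sum over the possible types of the two replicas, bounding their conditional probabilities given $(h_i)$ by $1$. In each of the at most four terms, after integrating over $(h_i)$, the overlap $R_{1,2}$ is an average of $N$ i.i.d. signs.

Their mean $\bar R$ is $T^\sigma(Q^\sigma)_j$ if both types equal $\sigma$. If the types differ, then $j=0$ and $\bar R=\e M^+(h)M^-(h)$. Since $T^\sigma(Q^\sigma)_0=\e M^\sigma(h)^2$, Lemma \ref{L3} shows that $|\bar R-Q_j^\sigma|\leq CN^{-2}$ in all cases. Hoeffding's lemma gives $\e\exp(N(R_{1,2}-\bar R)^2/4)\leq\sqrt2$, and (\ref{init}) follows.

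{\it Step 3.}
The covariances of $H^1$ and $H^0$ at $(\alpha^l,\alpha^{l'})$ differ by
$$
D_{l,l'}=N\bigl(\xi(R)+b_u^\sigma-a_u^\sigma R\bigr),\qquad R=R_{l,l'},\quad u=u_{l,l'},\quad\sigma=\sigma_l.
$$
This vanishes if $u=r$. Otherwise it equals $N(\xi(R)-\xi(Q)-\xi'(Q)(R-Q))$ with $Q=Q_u^\sigma\in[0,3/4]$. Since
$$
R^p-Q^p-pQ^{p-1}(R-Q)=(R-Q)^2\sum_{i=0}^{p-2}(i+1)Q^iR^{p-2-i},
$$
we get $|D_{l,l'}|\leq16\eps\Lambda_{l,l'}$. For a bounded function $W$ of $n$ replicas that does not involve the Gaussian fields, integration by parts gives
\begin{equation}
\frac d{d\tau}\e\la W\ra_\tau=\e\Bigl\la W\Bigl(\sum_{l<l'\leq n}D_{l,l'}-n\sum_{l\leq n}D_{l,n+1}+\frac{n(n+1)}2D_{n+1,n+2}\Bigr)\Bigr\ra_\tau.
\label{der}
\end{equation}

We now follow Lata\l a. By H\"older's inequality, $\e\la\Lambda_{1,2}^i\Lambda_{l,l'}\ra_\tau\leq\e\la\Lambda_{1,2}^{i+1}\ra_\tau$. So for $\lambda\geq0$,
$$
\frac d{d\tau}\e\la e^{\lambda\Lambda_{1,2}}\ra_\tau\leq128\eps\,\e\la\Lambda_{1,2}e^{\lambda\Lambda_{1,2}}\ra_\tau.
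$$
For $\eps\leq2^{-11}$, the function $\e\la\exp((1/8-128\eps\tau)\Lambda_{1,2})\ra_\tau$ is therefore nonincreasing. With (\ref{init}) this yields $\e\la\Lambda_{1,2}\ra_\tau\leq L$ for all $\tau\in[0,1]$.

By (\ref{der}) we get $|\e\la\bar G\ra_1-\e\la\bar G\ra_0|\leq L\eps$. Since $G$ is $L\omega$-Lipschitz, (\ref{fix}) gives $\e\la|G-\bar G|\ra_1\leq C\omega(\eps+N^{-1/2})$. Together with (\ref{G}) and (\ref{zero}), this shows that
\begin{equation}
\limsup_{r\to\infty}\Bigl|\e_\nu\Delta_3(f,\psi)-\frac{[\phi][\psi]}{96}\Bigr|\leq C\omega(\eps+N^{-1/2}),
\label{final}
\end{equation}
where $\e_\nu$ is the expectation over the measure (\ref{nu}).

{\it Step 4.}
By the same interpolation formula, deleting the terms $p>p_0$ from (\ref{g}) changes $\e_g\la G\ra$ by at most $L\sum_{p>p_0}\beta_p^2$, uniformly in $\nu$. Hence (\ref{final}) holds for every sequence with $\sum\beta_p^2\leq N^{2\gamma}$. The law of $\nu$ does not depend on $\beta$, so by Fatou's lemma (\ref{final}) also holds for $\e_\nu\e_\beta\Delta_3(f,\psi)$.

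The right side of (\ref{final}) is $o(\omega^{-2})$. By (\ref{phi}) and (\ref{psi}),
$$
\frac{[\phi]^2}{96}\geq\frac1{24576},\qquad\frac{[\phi][\psi_0]}{96}\leq-\frac1{768\,\omega^2}.
$$
For each of the two claims, we take $r$ large and choose a realization of $\nu$ that does at least as well as the average.
\qed

{\it Proof of Theorem \ref{Th3}. Step 1.}
For the upper bound we run the argument of \cite{P07} on dyadic intervals. Integration by parts gives
\begin{equation}
n\beta_p|\Delta_n(f,t^p)|\leq\e_g\la|g_p-\e_g\la g_p\ra|\ra.
\label{ibp}
\end{equation}
Fix the other coefficients, and regard $F=\log\int e^gd\nu$ and $\bar F=\e_gF$ as convex functions of $s=\beta_p\in[0,3v]$. We have $\bar F'(s)=s(1-\e_g\la R_{1,2}^p\ra)\in[0,2s]$, and $\e_g|F-\bar F|\leq Lv$ by Gaussian concentration. Comparing derivatives with difference quotients of step $\sqrt v$, we bound the right side of (\ref{ibp}), for $\sqrt v\leq s\leq2v$, by
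$$
\bar F''(s)^{1/2}+\bar F'(s+\sqrt v)-\bar F'(s-\sqrt v)+L\sqrt v.
$$
For $\sqrt v\leq B\leq v$, the integral of this over $[B,2B]$ is at most $LB\sqrt v$. Hence $\int_B^{2B}|\Delta_n|\,ds\leq L\sqrt v$. Using $|\Delta_n|\leq2$ on $[0,\sqrt v]$, we get $\int_0^v|\Delta_n|\,ds\leq L\sqrt v\log v$. It remains to recall that $\beta_p$ is uniform on $[0,v2^{-p}]$.

{\it Step 2.}
For the lower bound, consider the points $t_j=j/\sqrt v$ in $[1/4,3/4]$ and orthonormal vectors $e_j$ and $e_{j,i}$, $i\leq M$. Let $\nu$ give the point $\sqrt{t_j}\,e_j+\sqrt{1-t_j}\,e_{j,i}$ a weight proportional to $\exp(8v^2t_j/49)$. Put
$$
\xi_x(t)=\sum_{q\geq1}4^{-q}x_q^2t^q,\qquad A(t)=\frac{8t}{49}-\frac{\xi_x(t)}2.
$$
Let $M\to\infty$. Two replicas in group $j$ then have overlap $t_j$. By the law of large numbers, the weights $W_j$ of the groups under $\nu_g$ become proportional to
$$
\exp\bigl(v^2A(t_j)+v\,\xi_x(t_j)^{1/2}y_j\bigr),
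$$
with independent standard Gaussians $y_j$.

If all $x_q=1$, then $\xi_x(t)=t/(4-t)$ and $A$ is maximal at $1/2$. So there is an event of positive probability, independent of $v$ and defined by requiring finitely many $x_q$ to be close to $1$, on which the following hold: $x_p\geq1/2$; both $\xi_x$ and $-A''$ lie in $[1/L,L]$ on $[1/4,3/4]$; and $A$ is maximal at some $t_*\in[0.4,0.6]$. We work on this event and put $j_*=t_*\sqrt v$.

The quantity $v(A(t_*)-A(t_j))$ is comparable to $(j-j_*)^2$. Let $j$ be $\lfloor j_*\rfloor$ or $\lfloor j_*\rfloor+1$. If $y_j$ exceeds a large constant and $y_i\leq1+|i-j_*|$ for all $i\neq j$, then $W_j\geq1/2$. Thus $\pi_j=\e_gW_j\geq1/L$ for these two indices. Also,
$$
\sum_jv\,\xi_x(t_j)^{1/2}\,\e_gW_j(1-W_j)=\e_g\sum_jy_jW_j\leq\e_g\max_jy_j\leq L\sqrt{\log v},
$$
so two replicas lie in different groups with probability at most $L\sqrt{\log v}/v$.

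Let $f=\epsilon_j\in\{\pm1\}$ when $z^1$ is in group $j$. Then
$$
\Delta_n(f,t^p)=\frac1n\sum_j\epsilon_j\pi_j\Bigl(t_j^p-\sum_i\pi_it_i^p\Bigr)+O\Bigl(\frac{\sqrt{\log v}}v\Bigr).
$$
The average over the signs of the absolute value of this sum is at least the largest absolute value of a term. One of the two indices above gives a term of size at least $c(p)v^{-1/2}$. Averaging over $x$, fixing the signs and taking $M$ large proves the lower bound. Since $\beta_p\geq v2^{-p-1}$ on our event, (\ref{ibp}) gives the last assertion.
\qed

{\it Proof of Theorem \ref{Th2}.}
Let $\sum_{p\leq k}c_pt^p$ be the best approximation of $\psi$ on $[-1,1]$ of degree $k=\lfloor(\log v)/10\rfloor$. It is bounded by $2\|\psi\|_\infty$ on $[-1,1]$, and so by $2(1+\sqrt2)^k\|\psi\|_\infty$ on the unit circle, by Bernstein's inequality. Therefore $\sum|c_p|2^p\leq4\cdot5^k\|\psi\|_\infty$. The error $\Delta_n$ is linear in the test function, vanishes on constants, and is at most twice the uniform norm of the test function. The upper bound now follows from Theorem \ref{Th3}.

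For the lower bound, let $k=\lceil2\log_2v\rceil$ and assume that $E=E_k(\psi,J)>0$. By the dual form of Chebyshev's alternation theorem \cite{DL}, there are probability measures $\rho_\pm$ with disjoint finite supports in $J$, with equal moments up to order $k$, and with $\int\psi\,d(\rho_+-\rho_-)=2E$. Use (\ref{nu}) with $\zeta_\pm=(\delta_0+\rho_\pm)/2$. Take a continuous $\phi$ with $|\phi|\leq1$ that equals $\pm1$ on the support of $\rho_\pm$. Then $[\phi]=1$ and $[\psi]=E$.

Fix $r$ and $\beta$, put $\Xi(t)=\sum\beta_p^2t^p$, and let $N\to\infty$. Given the weights and the types, $z_\alpha\cdot z_{\alpha'}\to q^\sigma_{\alpha\wedge\alpha'}$ by the law of large numbers. So $(g(z_\alpha))$ converges in finite-dimensional distributions to the Gaussian field on the tree with covariance $\Xi(q^\sigma_{\alpha\wedge\alpha'})$. Since $\e_ge^{g(z)}\leq e^{v^2/2}$, the leaves outside a large finite set are negligible uniformly in $N$. Thus $\e_\nu\Delta_3(f,\psi)$ converges to the mean of $\bar G$ in the cascade tilted by this field.

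By Lemma \ref{LA}, this is the situation of Lemma \ref{L1} with
$$
\log\frac\varrho{1-\varrho}=\frac{m_1}2\sum_jp_j\bigl(\Xi(q_j^-)-\Xi(q_j^+)\bigr)\longrightarrow-\frac{[\Xi]}4\qquad(r\to\infty).
$$
The matching of moments gives $|[\Xi]|\leq v^22^{-k}\leq1$. Hence $\lim_r\lim_N\e_\nu\Delta_3(f,\psi)\geq E/L$ for every $\beta$. We integrate in $\beta$ by bounded convergence and choose a realization of $\nu$.
\qed

\appendix

\section{Ruelle cascades.}

We recall standard facts from \cite{BS}, \cite{PT} and Chapter 2 of \cite{Pbook}. Let $0=m_0<m_1<\cdots<m_r<m_{r+1}=1$ and $p_j=m_{j+1}-m_j$. In the tree with leaves $\mathbb N^r$, label the children of each vertex of depth $j-1$ by the points of an independent Poisson process with intensity $m_jx^{-1-m_j}dx$ on $(0,\infty)$. The weight $w_\alpha$ is the product of the labels on the path to $\alpha$, normalized so that $\sum w_\alpha=1$. We write $\alpha|j$ for the ancestor of $\alpha$ at depth $j$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor.

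The {\it cascade law} is the averaged law of $u_{l,l'}=\alpha^l\wedge\alpha^{l'}$ for independent samples from $(w_\alpha)$. It satisfies $\p(u_{1,2}=j)=p_j$ and
\begin{equation}
\p\bigl(u_{1,n+1}=j\bigm|(u_{l,l'})_{l,l'\leq n}\bigr)=\frac1n\Bigl(p_j+\sum_{l=2}^nI(u_{1,l}=j)\Bigr).
\label{GGu}
\end{equation}

It can be realized as $u_{l,l'}=\max\{j\leq r:m_j\leq U_{l,l'}\}$, where $-\log U_{l,l'}$ is the time at which $l$ and $l'$ merge in the Bolthausen-Sznitman coalescent. When this Markov chain has $B$ blocks, any given $i\geq2$ of them merge at rate $(i-2)!(B-i)!/(B-1)!$, and the total rate is $B-1$.

Restrict the chain to $n$ replicas and specify its sequence of mergers before time $\log2$. Multiplying the densities of the holding times, we see that the positions $1/2<U_1<\cdots<U_\ell<1$ of these mergers have, on this event, the density
\begin{equation}
{\rm const}\cdot\prod_{i\leq\ell}U_i^{n_i-2},
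\label{dens}
\end{equation}
where $n_i$ is the number of blocks that merge at $U_i$.

Now attach independent marks to the vertices other than the root, with a law that depends only on the depth. Let $X$ be a function of the $r$ marks on a path, with $\e e^{|X|}<\infty$, and let $X(\alpha)$ be its value on the path to $\alpha$. With $\e_j$ the expectation in the mark at depth $j$, define
$$
X_r=X,\qquad X_{j-1}=\frac1{m_j}\log\e_je^{m_jX_j},\qquad W_j=e^{m_j(X_j-X_{j-1})}.
$$

\begin{lemma}\label{LA}
We have $\e\log\sum_\alpha w_\alpha e^{X(\alpha)}=X_0$. If leaves are sampled with weights proportional to $w_\alpha e^{X(\alpha)}$, then $(u_{l,l'})$ still has the cascade law. Given this array, the marks on the subtree spanned by the samples are generated from the root down, independently on different branches, and a mark at depth $j$ has density $W_j$ with respect to its original law, given the marks of its ancestors.
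\end{lemma}
{\it Proof.}
Given the marks on the path to a vertex of depth $j-1$, multiply the label of each of its children by $e^{X_j-X_{j-1}}$. By the mapping theorem, the new labels form a Poisson process with the same intensity, carrying independent marks with density $W_j$. Do this for $j=1,\ldots,r$. The product of the labels on the path to $\alpha$ is multiplied by $e^{X(\alpha)-X_0}$, which proves the statements about sampling. The sum of these products has the same law before and after the change, and its logarithm is integrable. This gives the formula for $X_0$.
\qed

\end{document}
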